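# GAPS, MARTINGALES AND THE EXACT RANGE OF THE BREZIS–CRANDALL–PAZY THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S$ and $T$ be maximal monotone multifunctions with $D(S)\subset D(T)$, and let $|Sx|$ be the least norm of an element of $Sx$. In three classes of spaces, we determine all continuous nondecreasing functions $\Phi>0$ for which $|Tx|\le\Phi(|Sx|)$ on $D(S)$ forces $S+T$ to be maximal monotone. Write $\delta(r)=r-\Phi(r)$. For $1<p<\infty$, $p\ne2$, the exact condition is $\limsup_{r\to\infty}\delta(r)=\infty$ in $L^p[0,1]$ and $\limsup_{r\to\infty}\delta(r)>0$ in $\ell^p$. In infinite-dimensional Hilbert space it is an integral test, which becomes $\int^\infty\delta(r)^2\,dr/r=\infty$ when $\delta$ is eventually nonnegative and nonincreasing. Thus the implicit Brezis–Crandall–Pazy condition of Simons and Zălinescu cannot be relaxed to any fixed gap in these $L^p$ spaces, although in Hilbert space the gap may tend to zero. All the counterexamples are pairs of subdifferentials.

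*2020 Mathematics Subject Classification.* 47H05, 47H14, 46B20.

*Key words and phrases.* Maximal monotone multifunction, relative bound, Opial's property, martingale.

## 0. Introduction

All spaces are real and nonzero. For a multifunction $S\colon E\rightrightarrows E^*$, we denote the graph by $G(S)$ and the domain by $D(S)$, and we put $|Sx|:=\inf\{\|s\|:s\in Sx\}$, with $\inf\emptyset=\infty$. Our point of departure is the following result of Simons and Zălinescu, [12, Corollary 6.4].

**Theorem 0.1.** *Let $S,T$ be maximal monotone on a reflexive Banach space, with $D(S)\subset D(T)$. Their sum is maximal monotone provided that*
$$|Tx|\le j\big(\|x\|,(|Sx|-|Tx|)^+\big)\qquad(x\in D(S))$$
*for some $j\colon[0,\infty)^2\to[0,\infty)$ that is nondecreasing in each variable.*

The hypothesis says that, on bounded sets, the gap $|Sx|-|Tx|$ tends to infinity with $|Tx|$. We ask how large this gap really has to be.

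A *growth function* is a continuous nondecreasing function $\Phi\colon[0,\infty)\to(0,\infty)$. We call $\Phi$ *admissible for $E$* if $S+T$ is maximal monotone whenever $S,T$ are maximal monotone on $E$ and
$$D(S)\subset D(T),\qquad |Tx|\le\Phi(|Sx|)\quad(x\in D(S)).\tag{0.1.1}$$
Put
$$\Gamma_\Phi(k):=\sup_{r\ge0}\big[k^2r^2-\Phi(r)^2\big]^+\in[0,\infty]\qquad(0\le k\le1),$$
and consider the conditions
$$\limsup_{r\to\infty}\,[r-\Phi(r)]=\infty,\tag{U}$$
$$\limsup_{r\to\infty}\,[r-\Phi(r)]>0,\tag{P}$$
$$\int_0^1\Gamma_\Phi(k)\,dk=\infty.\tag{H}$$

**Theorem 0.2.** *Let $\Phi$ be a growth function, and let $1<p<\infty$, $p\neq2$. The spaces below carry their usual norms.*

(a) *$\Phi$ is admissible for $L^p[0,1]$ if, and only if,* (U) *holds. In that case it is admissible for every reflexive Banach space.*

(b) *$\Phi$ is admissible for $\ell^p$ if, and only if,* (P) *holds.*

(c) *$\Phi$ is admissible for an infinite-dimensional Hilbert space if, and only if,* (H) *holds.*

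*Whenever the relevant condition fails, there is a counterexample in which $S$ and $T$ are subdifferentials of proper convex lower semicontinuous functions and $G(S)$ is a linear subspace.*

For instance, for these $p$, the bound $|Tx|\le 1\vee(|Sx|-C)$ is sufficient in $\ell^p$ for every $C>0$, and sufficient in $L^p[0,1]$ for no $C$. If $\alpha>0$ and $\Phi(r)=r-(\log r)^{-\alpha}$ for large $r$, then $\Phi$ is admissible for $\ell^2$ exactly when $\alpha\le\frac12$.

Sections 1, 2 and 3 prove the sufficiency of (U), (P) and (H), respectively. There $\Phi$ is allowed to depend on a bound for $\|x\|$, so each result contains Theorem 0.1 for the spaces that it covers. The main step in Hilbert space is the estimate of Lemma 3.1.

Section 4 contains the construction behind all the counterexamples. It produces a pair of subdifferentials from an unbounded linear functional whose norm grows suitably along a chain of finite-dimensional subspaces.

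In Section 5, we find such functionals and finish the proof of Theorem 0.2. For $p\ne2$ they come from the martingale $W_t^2-t$, where $W$ is Brownian motion. Section 6 reduces (H) to a simpler integral when the gap is monotone.

Some comments on earlier work are in order. The condition $|Tx|\le k|Sx|+C$ with $k<1$ goes back to Crandall and Pazy [5] in Hilbert space and to Brezis, Crandall and Pazy [3] in reflexive spaces. We use their method of bounding Yosida approximations. As far as we know, Theorem 0.1 is the strongest previous criterion for reflexive spaces expressed through $\|x\|$, $|Sx|$ and $|Tx|$ alone. The theorem underlying it was extended to BC-functions in [11, Theorem 34.3], and a proposed strengthening of that extension was refuted in [1]. For linear operators of relative bound one, Okazawa [7], Wüst [14] and Chernoff [4] obtained conclusions about the closure of the sum, whereas we are concerned with the sum itself. Outside reflexive spaces, even Rockafellar's interiority condition does not ensure maximality, as Yang [15] and Boţ [2] have shown.

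## 1. Unbounded gaps in reflexive spaces

Let $E$ be a reflexive Banach space, with duality map $J$. We use the following standard facts about maximal monotone $S,T$ on $E$ (see [10] and [11]):

- $S+T$ is maximal monotone if $D(S)\cap\operatorname{int}D(T)\ne\emptyset$.
- $S+J$ is surjective, and $S$ is surjective if $D(S)$ is bounded.
- $G(S)$ is sequentially norm$\times$weak closed.

For $\lambda>0$, define the Yosida approximation $T_\lambda$ by
$$G(T_\lambda):=\{(y+\lambda u,t):(y,t)\in G(T),\ t\in Ju\},$$
and put $T_0:=T$. For $\lambda>0$, these facts show that $T_\lambda=(T^{-1}+\lambda J^{-1})^{-1}$ is maximal monotone with domain $E$. If $x=y+\lambda u$ as above and $t'\in Tx$, then $\langle u,t'-t\rangle\ge0$, whence $\|t\|\le\|t'\|$. Thus
$$\lambda>0,\ t\in T_\lambda x\quad\Longrightarrow\quad\|t\|\le|Tx|.\tag{1.0.1}$$
For $x\in D(T)$, the set $T_0x$ also has an element of norm $|Tx|$.

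We say that *the pair $(S,T)$ satisfies* (U) if $S,T$ are maximal monotone, $D(S)\subset D(T)$ and, for every $R>0$, there is a growth function $\Phi_R$ satisfying (U) such that
$$x\in D(S),\ \|x\|\le R\quad\Longrightarrow\quad|Tx|\le\Phi_R(|Sx|).$$
We use the same terminology for (P) and (H).

**Lemma 1.1.** *Let $S,T$ be maximal monotone on $E$, with $D(S)\subset D(T)$. Suppose that, for every $L>0$, the set*
$$\{t:\ \lambda>0,\ (w,s)\in G(S),\ t\in T_\lambda w,\ \|w\|\le L,\ \|s+t\|\le L\}\tag{1.1.1}$$
*is bounded. Then $S+T$ is maximal monotone.*

*Proof.* Since the domains meet, [12, Theorem 6.2] gives maximality provided that the relations
$$x^*-\xi^*\in Sx,\qquad \xi^*\in T(x+\xi),\qquad \xi\ne0,\qquad\langle\xi,\xi^*\rangle=-\|\xi\|\|\xi^*\|$$
imply a bound for $\|\xi^*\|$ that is a nondecreasing function of $\|x\|$ and $\|x^*\|$. If $\xi^*\ne0$, these relations give $\xi^*\in T_\lambda x$ with $\lambda=\|\xi\|/\|\xi^*\|$. So the hypothesis supplies such a bound. □

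The next lemma lets us test a growth condition at one chosen value of $r$. It is related to the description of $|Sw|$ as a slope, for which see [13].

**Lemma 1.2.** *Let $S$ be maximal monotone on $E$, $(y,y^*)\in G(S)$, $w\in E$ and $2\|y^*\|<r<|Sw|$. Then there is $(x,s)\in G(S)$ such that $0<\|w-x\|\le3\|w-y\|$ and, with $e:=(w-x)/\|w-x\|$,*
$$\langle e,s\rangle=\|s\|=r.$$
*If $(w,w^*)$ is monotonically related to $G(S+T_\lambda)$ and $t\in T_\lambda x$, then*
$$r-\|t\|\le r+\langle e,t\rangle\le\langle e,w^*\rangle.\tag{1.2.1}$$

*Proof.* Let $N$ be the normal cone multifunction of the closed ball of radius $r$ about $0$ in $E^*$. Since $\|y^*\|<r$, the sum $S^{-1}+N$ is maximal monotone. Its domain is bounded, so there is $(x,s)\in G(S)$ with $\|s\|\le r$ and $w-x\in Ns$. As $|Sw|>r$, we have $x\ne w$, and hence $\langle e,s\rangle=\|s\|=r$. Moreover,
$$0\le\langle x-y,s-y^*\rangle\le\tfrac32r\|w-y\|-\tfrac12r\|w-x\|.$$
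Finally, (1.2.1) follows from $\langle w-x,w^*-s-t\rangle\ge0$. □

**Theorem 1.3.** *If $E$ is reflexive and $(S,T)$ satisfies* (U), *then $S+T$ is maximal monotone.*

*Proof.* Fix $(y,y^*)\in G(S)$ and $L>0$, and let $R:=4L+3\|y\|$. Choose $r>2\|y^*\|$ with $r-\Phi_R(r)>L$. Let $\lambda,w,s,t$ be as in (1.1.1). Then $(w,s+t)$ belongs to the monotone set $G(S+T_\lambda)$.

If $|Sw|>r$, the point $x$ of Lemma 1.2 has $\|x\|\le R$ and $|Sx|\le r$. So $T_\lambda x$ contains an element of norm at most $\Phi_R(r)$, and (1.2.1) gives the contradiction $r-\Phi_R(r)\le L$. Hence $|Sw|\le r$, and $\|t\|\le\Phi_R(r)$ by (1.0.1). Now apply Lemma 1.1. □

**Remark 1.4.** A pair as in Theorem 0.1 satisfies (U), with
$$\Phi_R(r):=\inf_{n\ge1}\big[(1+j(R,n))\vee(r-n)\big].$$
Clearly (U) implies (P). To see that (P) implies (H), we use
$$\int_h^1(k^2-h^2)\,dk\ge\tfrac13(1-h)^2\qquad(0\le h\le1).\tag{1.4.1}$$
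If $\Phi(r)\le r-\varepsilon$, this gives $\int_{1-\varepsilon/r}^1\Gamma_\Phi\ge\varepsilon^2/3$. For a fixed $\varepsilon>0$ and arbitrarily large $r$, that is incompatible with the integrability of $\Gamma_\Phi$.

## 2. Positive gaps and Opial's property

In this section, $E$ is uniformly convex and uniformly smooth and has *Opial's property*: if $e_n\rightharpoonup e\ne0$, then $\liminf\|e_n-e\|<\liminf\|e_n\|$. The spaces $\ell^p$, $1<p<\infty$, are examples (see [8]). We assume that $(S,T)$ satisfies (P).

**Lemma 2.1.** *Let $\lambda_n\ge0$, and let $(w_n,w_n^*)$ be monotonically related to $G(S+T_{\lambda_n})$. Suppose that $(w_n)$ is a bounded sequence in the closed affine hull of $D(S)$, and that $w_n^*\to w^*$ in norm. Then $\liminf|Sw_n|<\infty$.*

*Proof.* Suppose otherwise. Fix $(y,y^*)\in G(S)$ and $R>4\sup\|w_n\|+3\|y\|$. Choose $\varepsilon>0$ and $r_n\to\infty$ with $r_n>2\|y^*\|$ and $\Phi_R(r_n)\le r_n-\varepsilon$. After passing to a subsequence of $(\lambda_n,w_n,w_n^*)$, we have $|Sw_n|>r_n$.

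Let $x_n,s_n,e_n$ be given by Lemma 1.2. Then $\|x_n\|\le R$, so there is $t_n\in T_{\lambda_n}x_n$ with $\|t_n\|\le r_n-\varepsilon$. By (1.2.1),
$$\varepsilon\le r_n+\langle e_n,t_n\rangle\le\langle e_n,w_n^*\rangle.\tag{2.1.1}$$
We may assume that $e_n\rightharpoonup e$ and $s_n/r_n\rightharpoonup u^*$. Then $\langle e,w^*\rangle\ge\varepsilon$, so $e\ne0$. Since $\langle e,s_n/r_n\rangle\ge1-\|e_n-e\|$, Opial's property gives
$$\langle e,u^*\rangle>0.\tag{2.1.2}$$

The functionals $s_n/r_n$ and $-t_n/r_n$ lie in the unit ball, and their values at $e_n$ tend to $1$, by (2.1.1). The uniform convexity of $E^*$ gives $\|s_n+t_n\|/r_n\to0$.

Let $z\in D(S)$. Each $T_{\lambda_n}z$ has an element of norm at most $|Tz|$. By monotonicity, therefore, both
$$\langle x_n-z,s_n/r_n\rangle\qquad\text{and}\qquad\langle x_n-z,t_n/r_n\rangle$$
have nonnegative lower limits. Their sum tends to $0$, so each tends to $0$. Subtracting the first expression for two choices of $z$, we see that $u^*$ vanishes on the closed linear span of $D(S)-D(S)$. That subspace contains every $e_n$, and hence $e$. This contradicts (2.1.2). □

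**Theorem 2.2.** *If $E$ is uniformly convex, uniformly smooth and has Opial's property, and $(S,T)$ satisfies* (P), *then $S+T$ is maximal monotone.*

*Proof.* Let $f\in E^*$. Since $S+T_{1/n}$ is maximal monotone, there are $w_n,u_n\in E$ and $s_n\in Sw_n$ such that
$$t_n:=Ju_n\in T(w_n-u_n/n),\qquad w_n^*:=s_n+t_n=f-Jw_n.$$
For $z\in D(S)$, $s\in Sz$ and $t\in Tz$, monotonicity gives
$$\langle w_n-z,w_n^*-s-t\rangle\ge\tfrac1n\langle u_n,t_n-t\rangle\ge-\tfrac1{4n}\|t\|^2.\tag{2.2.1}$$
It follows that $(w_n)$ is bounded. Along a subsequence, $w_n\rightharpoonup w$, $w_n^*\rightharpoonup w^*$ and $\langle w_n-w,Jw_n\rangle\to d$. Here $d\ge0$, because $J$ is monotone. In the limit, (2.2.1) becomes
$$\langle w-z,w^*-s-t\rangle\ge d.\tag{2.2.2}$$

Thus $(w,w^*)$ is monotonically related to $G(S+T)$, and $w$ lies in the closed affine hull of $D(S)$. Lemma 2.1, applied to a constant sequence with $\lambda_n=0$, shows that $w\in D(S)$. Taking $z=w$ in (2.2.2) gives $d=0$. Since
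$$(\|w_n\|-\|w\|)^2\le\langle w_n-w,Jw_n-Jw\rangle\to0,$$
we have $w_n\to w$ in norm. Hence $w_n^*\to w^*=f-Jw$ in norm.

A second application of Lemma 2.1 shows that $|Sw_n|$ is bounded along a subsequence. By (1.0.1), so is $\|t_n\|=\|u_n\|$. Taking weak limits of $s_n$ and $t_n$ along a further subsequence, we obtain $f-Jw\in(S+T)w$.

Finally, let $(z,z^*)$ be monotonically related to $G(S+T)$, and take $f:=Jz+z^*$. Then $\langle z-w,Jw-Jz\rangle\ge0$. The strict monotonicity of $J$ gives $z=w$, and so $z^*\in(S+T)z$. □

## 3. An integral estimate in Hilbert space

Let $E=E^*$ be a Hilbert space. The proof of the next lemma alternates two operations: moving along $G(S)$ to a prescribed value of $\|s\|$, and decreasing the weight given to $S$ in the sum. The first does not increase the energy $Q_k$ defined below, and the second decreases it by a known amount.

**Lemma 3.1.** *Let $S$ be maximal monotone, $s_0\in S0$ and $c:=\|s_0\|$. Let $B\colon E\to E$ be monotone and continuous, $L>0$ and $R\ge2(L+c+\|B0\|)$. Suppose that $\Phi$ is a growth function and*
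$$(x,s)\in G(S),\ \|x\|\le R\quad\Longrightarrow\quad\|Bx\|\le\Phi(\|s\|).$$
*If $(\bar x,\bar s)\in G(S)$ and $\|\bar x+\bar s+B\bar x\|\le L$, then*
$$\int_{1/2}^1\ \max_{0\le r\le\|\bar s\|}\big[k^2r^2-\Phi(r)^2-c^2\big]^+\,dk\le L^2.\tag{3.1.1}$$

*Proof.* For $(x,s)\in G(S)$ we have $\langle x,s\rangle\ge-c\|x\|$, so
$$\|x+s\|^2\ge\|s\|^2-c^2.\tag{3.1.2}$$
For $k\in[\frac12,1]$, put
$$Q_k(x,s):=\tfrac1k\|k(x+s)+Bx\|^2=k\|x+s\|^2+2\langle x+s,Bx\rangle+\tfrac1k\|Bx\|^2.$$

*Claim. Let $(x,s)\in G(S)$, $Q_k(x,s)\le L^2$, $0\le r\le\|s\|$ and $k^2r^2-\Phi(r)^2>c^2$. Then there is $(x',s')\in G(S)$ with $\|x'\|\le R$, $\|s'\|=r$ and $Q_k(x',s')\le Q_k(x,s)$.*

To prove this, let $u:=k(x+s)+Bx$, so that $\|u\|\le L$. For $\alpha,\beta\in[0,1]$, the multifunction $kS+\beta B$ is maximal monotone. Hence there is a unique $(x',s')\in G(S)$ with
$$k(x'+s')+\beta Bx'=\alpha u.\tag{3.1.3}$$
If $x''$ corresponds to $(\alpha',\beta')$, monotonicity gives
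$$k\|x'-x''\|\le|\alpha-\alpha'|\,\|u\|+|\beta-\beta'|\,\|Bx'\|.$$
Thus $x'$ depends continuously on $(\alpha,\beta)$ and, by (3.1.3), so does $s'$. Comparison with $(0,s_0)$ gives $k\|x'\|\le L+c+\|B0\|$, so $\|x'\|\le R$.

At $(\alpha,\beta)=(0,0)$, (3.1.2) gives $\|s'\|\le c<r$. At any point $(0,\beta)$, we have
$$k^2\|s'\|^2-c^2\le k^2\|x'+s'\|^2\le\|Bx'\|^2\le\Phi(\|s'\|)^2,$$
which excludes $\|s'\|=r$. Consequently $\|s'\|<r$ at $(0,1)$. At $(1,1)$ we have $s'=s$. Hence $\|s'\|=r$ at some point $(\alpha,1)$, and there $Q_k(x',s')=\alpha^2Q_k(x,s)$. The claim is proved.

Now let
$$\gamma(k):=\max_{0\le r\le\|\bar s\|}\big[k^2r^2-\Phi(r)^2-c^2\big].$$
This function is continuous and nondecreasing. Fix $N\ge1$ and put $k_i:=1-i/(2N)$ for $0\le i\le N$. For $i\ge1$, let $r_i$ attain the maximum defining $\gamma(k_i)$. Adding the inequalities that express the optimality of $r_i$ and $r_{i+1}$ gives $(k_i^2-k_{i+1}^2)(r_i^2-r_{i+1}^2)\ge0$. So $\|\bar s\|\ge r_1\ge r_2\ge\cdots$.

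Start with $P_0:=(\bar x,\bar s)$, for which $Q_{k_0}(P_0)\le L^2$. As long as $\gamma(k_i)>0$, apply the claim to $P_{i-1}$, with $k=k_{i-1}$ and $r=r_i$, to obtain $P_i=(x_i,s_i)$. Then
$$\begin{aligned}
Q_{k_{i-1}}(P_{i-1})-Q_{k_i}(P_i)&\ge Q_{k_{i-1}}(P_i)-Q_{k_i}(P_i)\\
&=\frac1{2N}\Big[\|x_i+s_i\|^2-\frac{\|Bx_i\|^2}{k_{i-1}k_i}\Big]\\
&\ge\frac1{2N}\Big[\frac{k_i^2r_i^2-\Phi(r_i)^2}{k_i^2}-c^2\Big]\ \ge\ \frac{\gamma(k_i)}{2N}.
\end{aligned}$$
In particular $Q_{k_i}(P_i)\le L^2$, so the process can continue. Since $Q_k\ge0$, summation gives $\frac1{2N}\sum_{i=1}^N\gamma(k_i)^+\le L^2$. Letting $N\to\infty$ proves (3.1.1). □

**Theorem 3.2.** *If $E$ is a Hilbert space and $(S,T)$ satisfies* (H), *then $S+T$ is maximal monotone.*

*Proof.* After a translation of the variable, we may assume that $0\in D(S)$. Fix $s_0\in S0$, and put $c:=\|s_0\|$. Given $L>0$, let $R:=2(2L+c+|T0|)$.

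Let $\lambda,w,s,t$ be as in (1.1.1). In Hilbert space, $T_\lambda$ is single-valued and Lipschitz. By (1.0.1), Lemma 3.1 applies with $B=T_\lambda$, $\Phi=\Phi_R$ and $2L$ in place of $L$. It gives
$$\int_{1/2}^1\max_{0\le r\le\|s\|}\big[k^2r^2-\Phi_R(r)^2-c^2\big]^+dk\le4L^2.$$
As $\|s\|\to\infty$, the left side increases to $\int_{1/2}^1[\Gamma_{\Phi_R}-c^2]^+$. This is infinite, by (H) and the monotonicity of $\Gamma_{\Phi_R}$. Thus $\|s\|$, and with it $\|t\|$, has a bound independent of $\lambda$ and $w$. Lemma 1.1 completes the proof. □

## 4. Subdifferentials with a nonmaximal sum

We write $\|\sigma\|_F$ for the norm of the restriction of a linear functional $\sigma$ to a subspace $F$. We need Rockafellar's theorem [9] that every nonempty cyclically monotone set is contained in the graph of the subdifferential of a proper convex lower semicontinuous function, and that such subdifferentials are maximal monotone.

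We shall arrange that $T=\Theta\circ S$ on $D(S)$. Up to a small error, each coordinate of $\Theta(s)$ will depend only on the earlier coordinates of $s$, as in Kakutani's fixed-point-free shift [6]. Giving the coordinates rapidly decreasing weights will make $T$ cyclically monotone.

**Theorem 4.1.** *Let $E$ be a reflexive Banach space, and let $\Phi$ be a growth function such that $\Phi(r)\ge c(1+r)$ for some $c>0$ and all $r\ge0$. Let $\{0\}=F_0\subset F_1\subset\cdots$ be finite-dimensional subspaces of $E$, with union $V$. Suppose that $\sigma\colon V\to\mathbb R$ is linear and unbounded, $v^*\in E^*$, and*
$$\|\sigma\|_{F_{n+1}}<\Phi\big(\|\sigma+v^*\|_{F_n}\big)\qquad(n\ge0).\tag{4.1.1}$$
*Then there are subdifferentials $S,T$ of proper convex lower semicontinuous functions on $E$ such that $G(S)$ is linear,* (0.1.1) *holds, and $S+T$ is not maximal monotone.*

*Proof.* **Step 1: coordinates.** We may assume that $V$ is dense. Indeed, extending a convex function on $\overline V$ by $\infty$ replaces each subgradient by all its extensions to $E$. By the Hahn–Banach theorem, this preserves $|Sx|$, $|Tx|$ and the nonmaximality of the sum.

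Condition (4.1.1) survives the deletion of repeated subspaces and the insertion of intermediate ones. So we may also assume that $\dim F_n=n$. Inductively, choose a unit vector $y_n\in F_n$ annihilated by $y_1^*,\dots,y_{n-1}^*$, and then $y_n^*\in F_{n-1}^\perp$ with $\langle y_n,y_n^*\rangle=1$. This gives a biorthogonal system such that $y_1,\dots,y_n$ span $F_n$.

Put $\ell:=\sigma+v^*|_V$, $r_n:=\|\ell\|_{F_n}$ and $b_n:=\|\sigma\|_{F_n}$. Both sequences are nondecreasing and tend to infinity. Let $\sigma_n\in E^*$ extend $\sigma|_{F_n}$, with $\|\sigma_n\|=b_n$. For $s\in E^*$, define a sequence $z=z(s)$ by
$$z_n:=\langle y_n,s\rangle-\ell(y_n).$$
Then $|z_n|\le(1+r_n)(1+\|s\|)$. Also $z(s)\ne0$, because $\ell$ is unbounded.

**Step 2: a triangular map.** For $n\ge0$, choose $\theta_n\in(0,1)$ with $b_{n+1}<(1-\theta_n)\Phi(r_n)$. When $z_1,\dots,z_n$ are small, $\|s\|_{F_n}$ is close to $r_n$. So there are $\kappa_1\ge\kappa_2\ge\cdots>0$ such that $\kappa_n\le c\theta_n$ and
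$$\sum_{j\le n}z_j^2<\kappa_n^2\quad\Longrightarrow\quad\|s\|\ge r_n-1\ \text{ and }\ b_{n+1}\le(1-\theta_n)\Phi(\|s\|).\tag{4.1.2}$$
For $n=0$, the conclusion of (4.1.2) holds for every $s$.

Fix a smooth nonincreasing $\chi\colon\mathbb R\to[0,1]$ with $\chi(0)=1$ and $\chi=0$ on $[1,\infty)$. Put
$$\alpha_0:=1,\qquad\alpha_n(z):=\chi\Big(\kappa_n^{-2}\sum_{j\le n}z_j^2\Big)\quad(n\ge1).$$
Then $\alpha_n\ge\alpha_{n+1}$, and $\alpha_n(z(s))=0$ when $r_n>\|s\|+1$. Consequently
$$\Pi(s):=\sum_{n\ge0}(\alpha_n-\alpha_{n+1})(z(s))\,\sigma_{n+1}$$
is a finite convex combination that depends continuously on $s$. Since $\sigma_{n+1}$ agrees with $\sigma$ at $y_m$ when $n+1\ge m$, we have
$$\sigma(y_m)-\langle y_m,\Pi(s)\rangle=a_m(z(s)),\tag{4.1.3}$$
where
$$a_m:=\sum_{n=0}^{m-2}(\alpha_n-\alpha_{n+1})\big[\sigma(y_m)-\langle y_m,\sigma_{n+1}\rangle\big].$$
The function $a_m$ depends only on $z_1,\dots,z_{m-1}$ and vanishes at $0$. It is smooth, and it is bounded together with its first and second derivatives. Put $C_m:=1+\sup|a_m|$.

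**Step 3: convex potentials.** For positive numbers $\eta_n,\varepsilon_n$ to be chosen, define functions on $\mathbb R^n$ by
$$f_n(z):=a_n(z)\frac{\sin(\eta_nz_n)}{\eta_n}+C_n\eta_nz_n^2,\qquad \varphi_n:=\sum_{j\le n}\varepsilon_jf_j.$$
Then $\nabla f_n(0)=0$, the second derivatives of $f_n$ are bounded, and
$$\partial_n^2f_n\ge\eta_n,\qquad|\partial_nf_n-a_n|\le3C_n\eta_n|z_n|,\qquad|\partial_jf_n|\le|z_n|\sup|\partial_ja_n|\quad(j<n).\tag{4.1.4}$$
Evaluating the scalar functions at $z(s)$, put
$$h_n(s):=(\partial_nf_n-a_n)\,y_n^*+\sum_{j<n}\frac{\varepsilon_n}{\varepsilon_j}(\partial_jf_n)\,y_j^*.$$
We choose first $\eta_n$ and then $\varepsilon_n\le2^{-n}(1+r_n)^{-2}$, inductively, so that
$$\|h_n(s)\|\le\frac{2^{-n}\min\{1,c\theta_0,\dots,c\theta_{n-1}\}}{1+r_n}\,|z_n|\qquad(s\in E^*),\tag{4.1.5}$$
and so that the Hessian of $\varphi_n$ is at least $\mu_nI$ throughout $\mathbb R^n$, for some $\mu_n>0$.

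The first requirement can be met by (4.1.4). The second is automatic for $n=1$. For $n>1$, (4.1.4) and the boundedness of the second derivatives give a constant $K_n$, depending on $\eta_n$, such that
$$D^2f_n(z)[\zeta,\zeta]\ge\tfrac12\eta_n\zeta_n^2-K_n\sum_{j<n}\zeta_j^2.$$
It therefore suffices to require also that $\varepsilon_nK_n\le\mu_{n-1}/2$.

Define
$$\Theta(s):=-\Pi(s)+\sum_{n\ge1}h_n(s).$$
By (4.1.5), the series converges uniformly on bounded sets, so $\Theta\colon E^*\to E^*$ is continuous.

Given $s$, let $N$ be the last index for which $\alpha_N(z(s))>0$. By (4.1.2),
$$\|\Pi(s)\|\le b_{N+1}\le(1-\theta_N)\Phi(\|s\|).$$
For $1\le n\le N$ we have $|z_n|\le\kappa_N\le c\theta_N$. Hence (4.1.5) gives $\|h_n(s)\|\le2^{-n}c\theta_N(1+\|s\|)$, both for $n\le N$ and for $n>N$. These bounds sum to at most $\theta_N\Phi(\|s\|)$, and so
$$\|\Theta(s)\|\le\Phi(\|s\|).\tag{4.1.6}$$

**Step 4: the multifunctions.** For a sequence $\zeta$ with $\zeta_n=O(1+r_n)$, the series
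$$Y\zeta:=\sum_n\varepsilon_n\zeta_ny_n,\qquad\Lambda\zeta:=\sum_n\varepsilon_n\zeta_n\sigma(y_n)$$
converge absolutely. Write $z=z(s)$. Biorthogonality gives
$$\langle Y\zeta,h_n(s)\rangle=\varepsilon_nDf_n(z)\zeta-\varepsilon_n\zeta_na_n(z),$$
while (4.1.3) gives $\Lambda\zeta-\langle Y\zeta,\Pi(s)\rangle=\sum_n\varepsilon_n\zeta_na_n(z)$. On adding, we find that
$$\langle Y\zeta,\Theta(s)\rangle+\Lambda\zeta=\lim_{n\to\infty}D\varphi_n(z(s))\zeta.\tag{4.1.7}$$

Define $A\colon E^*\to E$ by $As:=\sum_n\varepsilon_n\langle y_n,s\rangle y_n$. Since $V$ is dense, $\langle As,s\rangle>0$ for $s\ne0$. The map $A$ is the derivative of the continuous convex function $s\mapsto\frac12\langle As,s\rangle$. Thus $S:=A^{-1}$ is linear, is single-valued on its domain, and is the subdifferential of the conjugate function.

The set $\{(As,\Theta(s)):s\in E^*\}$ is cyclically monotone. Indeed, let $s_0,\dots,s_m=s_0$ be a cycle, and put $\zeta^i:=z(s_{i+1})-z(s_i)$. Then $As_{i+1}-As_i=Y\zeta^i$ and $\sum_i\Lambda\zeta^i=0$. By (4.1.7) and the convexity of $\varphi_n$,
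$$\sum_{i<m}\langle As_{i+1}-As_i,\Theta(s_i)\rangle=\lim_n\sum_{i<m}D\varphi_n(z(s_i))\zeta^i\le0.$$
Let $T$ be a subdifferential, given by Rockafellar's theorem, whose graph contains this set. Then (0.1.1) follows from (4.1.6).

We check that $T(As)=\{\Theta(s)\}$. If $t\in T(As)$, $u\in E^*$ and $\lambda>0$, monotonicity gives $\langle Au,\Theta(s+\lambda u)-t\rangle\ge0$. Let $\lambda\to0$ and take $u=t-\Theta(s)$. Then $\langle Au,u\rangle\le0$, so $u=0$. Hence
$$G(S+T)=\{(As,s+\Theta(s)):s\in E^*\}.$$

Finally, put $w:=\sum_n\varepsilon_n\ell(y_n)y_n$. For $s\in E^*$ and $z=z(s)$, we have $As-w=Yz$, and (4.1.7) gives
$$\langle As-w,\ s+\Theta(s)-v^*\rangle=\sum_n\varepsilon_nz_n^2+\lim_nD\varphi_n(z)z>0.$$
Here the sum is positive because $z\ne0$, and the limit is nonnegative because $\varphi_n$ is convex with $\nabla\varphi_n(0)=0$. So $(w,v^*)$ is monotonically related to $G(S+T)$. Since the inequality is always strict, $(w,v^*)\notin G(S+T)$. □

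## 5. The necessity of the three conditions

If any of (U), (P) or (H) fails, then $\liminf_{r\to\infty}\Phi(r)/r>0$. For (H), this follows from $\Gamma_\Phi(\frac12)<\infty$. As $\Phi\ge\Phi(0)>0$, the lower bound on $\Phi$ in Theorem 4.1 then holds. It remains to construct $F_n$, $\sigma$ and $v^*$. By the Hahn–Banach theorem, it is enough to do so in a space that embeds isometrically in $E$.

**Lemma 5.1.** *If* (H) *fails, the hypotheses of Theorem 4.1 can be satisfied in $L^2(0,\infty)$.*

*Proof.* For $a\ge0$, let
$$b(a):=\sup_{0\le k<1}\big[k^2a-\Gamma_\Phi(k)-1\big]^+.$$
This function is convex, nondecreasing and $1$-Lipschitz, with $b(0)=0$ and
$$b(a)\le\big[\Phi(\sqrt a)^2-1\big]^+.\tag{5.1.1}$$
Write $b(a)=\int_0^ah^2$, where $h\colon(0,\infty)\to[0,1]$ is nondecreasing. For $0\le k<1$,
$$\int_0^\infty[k^2-h(a)^2]^+da=\sup_{a\ge0}\,[k^2a-b(a)]\le\Gamma_\Phi(k)+1.$$
Integrating in $k$ and using (1.4.1), we obtain $v^*:=1-h\in L^2(0,\infty)$.

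Fix $0<\tau<1\wedge\Phi(0)^2$. Let $F_n$ be spanned by the indicator functions of the intervals $((i-1)\tau,i\tau)$, $1\le i\le n$, and let $\sigma(x):=\int hx$. Then $(\sigma+v^*)(x)=\int x$, so $\|\sigma+v^*\|_{F_n}=\sqrt{n\tau}$ and $\sigma$ is unbounded. By (5.1.1),
$$\|\sigma\|_{F_{n+1}}^2\le b(n\tau+\tau)\le b(n\tau)+\tau<\Phi(\sqrt{n\tau})^2.$$
This is (4.1.1). □

For $p\ne2$ we use the fact that a function of mean zero can be normed by a function of nonzero mean. The same fact underlies Opial's example in $L^p$, [8]. We need it to hold at all positive times along a martingale.

**Lemma 5.2.** *Let $1<p<\infty$, $p\ne2$, and $q:=p/(p-1)$. There is a constant $K$, depending only on $p$, with the following property. For every $g>0$, there are finite-dimensional spaces $Z_0\subset Z_1\subset\cdots$ of simple functions in $L^p[0,1]$, a linear functional $\sigma$ on their union, and $v^*\in L^q[0,1]$, such that $\|v^*\|\le Kg$ and*
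$$\|\sigma\|_{Z_i}\le ig,\qquad\|\sigma+v^*\|_{Z_i}\ge(i+3)g\qquad(i\ge0).\tag{5.2.1}$$

*Proof.* Realize a standard Brownian motion $W$ on the probability space $[0,1]$, with natural filtration $(\mathcal F_t)$. Let $X:=W_1^2-1$ and $M_t:=(W_t^2-t)/\|X\|_q$. Then $M$ is a martingale, and $M_t$ has the distribution of $tX/\|X\|_q$. In particular, $\|M_t\|_q=t$.

For $t>0$, the $\mathcal F_t$-measurable function $e_t:=|M_t/t|^{q-1}\operatorname{sgn}M_t$ satisfies
$$\|e_t\|_p=1,\qquad\mathbb E[e_tM_t]=t,\qquad\mathbb Ee_t=m:=\frac{\mathbb E[|X|^{q-1}\operatorname{sgn}X]}{\|X\|_q^{q-1}}.$$

We show that $m\ne0$. The density $\rho$ of $X$ vanishes below $-1$, and is positive and strictly decreasing on $(-1,\infty)$. Thus $\rho(y)-\rho(-y)$ is negative for $0<y<1$ and positive for $y>1$. Since $\mathbb EX=0$,
$$\mathbb E[|X|^{q-1}\operatorname{sgn}X]=\int_0^\infty(y^{q-1}-y)\big(\rho(y)-\rho(-y)\big)\,dy.$$
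The integrand has the sign of $q-2$ for every positive $y\neq1$. Hence $0<|m|\le1$.

Let $v^*$ be the constant function $4g/m$, and put $K:=4/|m|$. Then $\mathbb E[e_t(M_t+v^*)]=t+4g$. For $i\ge1$, approximate $e_{ig}$ by a simple $\mathcal F_{ig}$-measurable function $x_i$ with $\|x_i\|_p=1$ and
$$\mathbb E[x_i(M_{ig}+v^*)]\ge(i+3)g.$$
Let $Z_i$ be the span of $1,x_1,\dots,x_i$, and put $\sigma(x):=\mathbb E[xM_{ig}]$ for $x\in Z_i$. The martingale property makes this definition consistent, and (5.2.1) follows for $i\ge1$. On $Z_0$ we have $\sigma=0$ and $\|v^*\|_{Z_0}\ge4g$. □

*Proof of Theorem 0.2.* The sufficiency statements follow from Theorems 1.3, 2.2 and 3.2. Necessity in (c) follows from Lemma 5.1 and Theorem 4.1.

For (a), suppose that (U) fails. Choose $g>0$ such that $\Phi(r)\ge r-g$ for all $r$. Apply Lemma 5.2, and let $F_0:=\{0\}$ and $F_{i+1}:=Z_i$. Then $\sigma$ is unbounded, $\|\sigma\|_{F_1}=0<\Phi(0)$, and
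$$\|\sigma\|_{Z_{i+1}}\le(i+1)g<(i+2)g\le\Phi\big(\|\sigma+v^*\|_{Z_i}\big).$$
So Theorem 4.1 applies.

For (b), suppose that (P) fails. Choose $g_1>0$ with $\Phi(r)\ge r-g_1$ for all $r$, and put $g_k:=2^{1-k}g_1$. Choose integers $N_k$ such that $N_kg_k\ge1$ and
$$r\ge N_kg_k\quad\Longrightarrow\quad\Phi(r)\ge r-g_{k+1}.\tag{5.2.2}$$
Let $Z_i^k,\sigma^k,v_k^*$ be given by Lemma 5.2 with $g=g_k$. A finite-dimensional space of simple functions embeds isometrically in some $\ell^p_N$. Therefore the $\ell^p$-sum of the spaces $Z^k_{N_k}$ embeds isometrically in $\ell^p$. Since $\sum_k\|v_k^*\|<\infty$, the $v_k^*$ define a bounded functional $v^*$ on this sum. The $\sigma^k$ define a linear functional $\sigma$ on its finitely supported elements.

Our chain consists of $\{0\}$ followed, in lexicographic order, by the spaces
$$F(k,i):=Z^1_{N_1}\oplus\cdots\oplus Z^{k-1}_{N_{k-1}}\oplus Z^k_i\qquad(k\ge1,\ 0\le i\le N_k).$$
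Since $\sigma$ vanishes on $F(1,0)$, (4.1.1) holds for $n=0$. Now fix $(k,i)$, and let $\beta$ be the $\ell^q$-norm of
$$(d_1,\dots,d_k):=(N_1g_1,\dots,N_{k-1}g_{k-1},ig_k).$$
By (5.2.1), the norm of $\sigma$ on the successor of $F(k,i)$ is at most $\beta+g_k$, and
$$\|\sigma+v^*\|_{F(k,i)}\ge\Big(\sum_{j\le k}(d_j+3g_k)^q\Big)^{1/q}\ge\beta+3g_k.$$
The last inequality is obvious if $\beta=0$, and otherwise follows from $d_j+3g_k\ge d_j(1+3g_k/\beta)$.

If $k\ge2$ then $\beta\ge N_{k-1}g_{k-1}$. So (5.2.2), or the choice of $g_1$ when $k=1$, gives
$$\Phi(\beta+3g_k)\ge\beta+2g_k>\beta+g_k.$$
This proves (4.1.1). Finally, $\beta\ge(k-1)^{1/q}$, so $\sigma$ is unbounded, and Theorem 4.1 applies again. □

## 6. A simpler form of (H) for monotone gaps

**Theorem 6.1.** *Let $\Phi$ be a growth function such that $\delta(r):=r-\Phi(r)$ is nonnegative and nonincreasing for $r\ge r_0$, where $r_0>0$. Then $\Phi$ is admissible for an infinite-dimensional Hilbert space if, and only if,*
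$$\int_{r_0}^\infty\frac{\delta(r)^2}{r}\,dr=\infty.\tag{6.1.1}$$

*Proof.* Fix an integer $n_0$ with $2^{n_0}\ge r_0$, and put $\delta_n:=\delta(2^n)$ for $n\ge n_0$. Then (6.1.1) is equivalent to $\sum\delta_n^2=\infty$. We use the identity
$$k^2r^2-\Phi(r)^2=\big(\delta(r)-(1-k)r\big)\big(kr+\Phi(r)\big).\tag{6.1.2}$$
Applied on the intervals $[2^n,2^{n+1}]$, it gives
$$\Gamma_\Phi(k)\le4^{n_0}+\sum_{n\ge n_0}2^{n+2}\big[\delta_n-(1-k)2^n\big]^+,$$
whence $\int_0^1\Gamma_\Phi\le4^{n_0}+2\sum\delta_n^2$.

In the other direction, the intervals $I_n:=(2^{-n-2}\delta_n,\,2^{-n-1}\delta_n]$ are disjoint, and they lie in $(0,\frac12)$ because $\delta_n<2^n$. If $1-k\in I_n$, then (6.1.2) with $r=2^n$ gives $\Gamma_\Phi(k)\ge2^{n-2}\delta_n$. Hence $\int_0^1\Gamma_\Phi\ge\frac1{16}\sum\delta_n^2$.

Thus (6.1.1) is equivalent to (H), and the result follows from Theorem 0.2(c). □
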